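\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\xh}{\hat{x}}
\newcommand{\Rt}{\tilde{R}}
\newcommand{\avg}{\frac1n\sum_i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A support dependent analysis of SOCP algorithms\\ for structured matrices in noisy compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy under-determined linear systems with sparse solutions are often solved by minimizing the $\ell_1$ norm under a bound on the residual, which is a second order cone program (SOCP). Stojnic computed the error of this program for i.i.d.\ Gaussian matrices. Later universality results give formulas in terms of the singular values of the matrix and the histogram of the signal. For structured matrices these data do not determine the error, because the position of the support also matters. We attach $2n+1$ explicit equations to any matrix of bounded norm, random or deterministic, and any signal with prescribed bounded magnitudes and random signs. We prove that they have a solution, and that the solution gives the SOCP's error, in total and on any prescribed part of the signal, whenever one explicit number computed from it is small. No restricted isometry, strong convexity, rotational invariance or randomness of the support is assumed. The condition is verified for randomly sampled Hadamard matrices with an arbitrary fixed support, for Gaussian matrices with a variance profile, and for deterministic unions of incoherent bases with unequal weights and sparsities.
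\end{abstract}

\noindent{\bf Index Terms: Noisy linear systems; SOCP; $\ell_1$-optimization; structured matrices; compressed sensing.}

\section{Introduction}

The basic problem of noisy compressed sensing is to estimate a sparse vector $\xt\in\R^n$ from $m\le n$ measurements
\begin{equation}
y=A\xt+v,\qquad v\sim N(0,\sigma^2I_m).
\end{equation}
We are interested in the regime where $m$ and the sparsity are proportional to $n$. We scale the problem so that the columns of $A$ and the nonzero entries of $\xt$ have size of order one. A standard estimate is a solution $\xh$ of the second order cone program (SOCP)
\begin{equation}
\min_x\ \|x\|_1\quad\text{subject to}\quad\|y-Ax\|_2\le r\sqrt n. \label{eq:socp}
\end{equation}
Cand\`es, Romberg and Tao \cite{CRT} showed that $\|\xh-\xt\|_2\le Cr\sqrt n$ if $\xt$ is feasible and $A$ has the restricted isometry property.

Stojnic replaced this bound by an exact value. Building on \cite{StoGen}, Theorem 2 of \cite{Sto} gives the limits of the error and of the optimal value of (\ref{eq:socp}). It assumes that $A$ has i.i.d.\ Gaussian entries, that the nonzero entries of $\xt$ have a common magnitude, and that the sparsity is below the $\ell_1$ phase transition. Much more is now known for such matrices, usually in terms of the closely related LASSO. General signals and penalties are treated in \cite{BM,TAH,MM}, correlated Gaussian rows in \cite{CMW}, and independent non-Gaussian entries in \cite{HS}.

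Less is known for structured matrices. Rotationally invariant ones are studied in \cite{GAK}. The work closest to ours is that of Dudeja, Sen and Lu \cite{DSL}. They show that a randomly signed matrix behaves like a rotationally invariant one with the same spectrum if every power of $A^TA$ is entrywise within $n^{-1/2+o(1)}$ of a multiple of the identity. Their signal has i.i.d.\ entries, and their result on minimizers needs strong convexity. Chen, Zhang, Ji, Dong and Liu \cite{CZ} recently obtained the noiseless phase transition, for a uniformly random support, from an $\ell_4$ condition on the row space projection. In these results all coordinates are statistically alike. Without that symmetry, Bao, Han and Xu \cite{BHX} analyze message passing and ridge regression for Gaussian matrices with a variance profile, and \cite{VKC} treats the LASSO for unions of random bases by the replica method.

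The symmetry is a real restriction. Section \ref{sec:had} exhibits two matrices with the same singular values and one signal for which the error is $O(\sigma)$ in one case and stays away from zero as $\sigma\to0$ in the other. A general formula must therefore see where the support lies relative to the matrix.

We give such a formula in Theorem \ref{thm:main}. Each coordinate receives its own noise level $\tau_i$ and threshold $\theta_i$, determined by the system (\ref{eq:sys}) below, and
\[
\frac1n\|\xh-\xt\|_2^2=\avg\E\big(\eta(\xt_i+\tau_iZ;\theta_i)-\xt_i\big)^2+o_P(1).
\]
Here $\eta(x;\theta)=\mathrm{sign}(x)(|x|-\theta)_+$ and $Z$ is standard normal. Besides boundedness, the only hypothesis on the matrix is that two explicit matrices built from the solution of the system have few large entries away from their mean diagonals. For i.i.d.\ Gaussian entries the hypothesis always holds, so the setting of \cite[Theorem 2]{Sto} is a special case.

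Several ingredients are borrowed. The system is a zero temperature, noise averaged form of the expectation consistent approximation of Opper and Winther \cite{OW}. Our iteration is a version of orthogonal or vector approximate message passing \cite{MP,RSF}. Studying an optimizer through a convergent iteration follows \cite{BM,Bol}. Lemma \ref{lem:words} is in the spirit of freeness over the diagonal \cite{ACDGM}, and our normal approximations rest on \cite{Cha}. The lack of strong convexity is handled by two arguments that we have not seen elsewhere: a tail bound for the solution that holds for every matrix of bounded norm (Lemma \ref{lem:tail}), and a way of reading the law of the solution from its residual (Lemma \ref{lem:shift}).

Section \ref{sec:gen} derives the general theorem. Section \ref{sec:ex} applies it to particular matrices, and Section \ref{sec:disc} discusses its limits.

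\section{SOCP's support dependent performance -- general $A$}\label{sec:gen}

\subsection{Basic setup}

Fix $\sigma>0$ and $L\ge1$. Unless stated otherwise, the positive constants $c,C$ depend only on these two numbers. Let $a_i$ be the columns of $A$ and let $M=A^TA$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|W\|_4^4=\sum_{ij}W_{ij}^4$. The matrix may be deterministic or random. We assume that $A,\xt,v$ are independent and satisfy the following.
\begin{itemize}
\item[(A1)] $\|A\|\le L$ almost surely, and $\E\|a_i\|^2\ge L^{-2}$ for all $i$.
\item[(A2)] The $\xt_i$ are independent and symmetric, and $|\xt_i|\le L$.
\item[(A3)] Almost surely, $\frac{\sigma^2}{n}\tr(I+LAA^T)^{-2}+\frac1L\le r^2\le\frac1n\E\|y\|^2-\frac1L$.
\end{itemize}
The laws in (A2) may differ, so any fixed support and magnitudes are allowed. Condition (A3) says that (\ref{eq:socp}) is feasible with some room and that the radius is below the size of the data. If the singular values of $A$ are bounded below, every fixed $r$ with $0<r^2<\liminf\E\|y\|^2/n$ satisfies it for large $L$.

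We use two known facts about a smooth Lipschitz function $f$ of a standard Gaussian vector. The Poincar\'e and Maurey--Pisier inequalities \cite{Pis} give
\begin{equation}
\Var f\le\E\|\nabla f\|^2,\qquad\E(f-\E f)^4\le C\,\E\|\nabla f\|^4,\qquad\E e^{f-\E f}\le\E e^{\pi^2\|\nabla f\|^2/8}. \label{eq:poin}
\end{equation}
By \cite[Theorem 2.2]{Cha},
\begin{equation}
d_{TV}\big(f,N(\E f,\Var f)\big)\le2\sqrt5\,(\E\|\nabla f\|^4)^{1/4}(\E\|\nabla^2f\|^4)^{1/4}/\Var f. \label{eq:cha}
\end{equation}

\subsection{Problem dependent equations}

The unknowns are positive numbers $\lambda$ and $\rho_i,\tau_i$, $1\le i\le n$. With $Z\sim N(0,1)$ independent of $\xt$, set
\begin{gather}
R=(M+\diag\rho)^{-1},\qquad d_i=\E R_{ii},\qquad p_i=1-\rho_id_i,\qquad\gamma_i=p_i/d_i,\qquad\theta_i=\lambda/\gamma_i, \label{eq:def1}\\
X_i=\eta(\xt_i+\tau_iZ;\theta_i),\qquad w_i=\E(X_i-\xt_i)^2,\qquad q_i=w_i-p_i^2\tau_i^2, \nonumber\\
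\Sigma=R\big(\sigma^2M+\diag(q_i/d_i^2)\big)R. \nonumber
\end{gather}
The $2n+1$ equations are
\begin{equation}
\Prob(X_i\ne0)=p_i,\qquad\E\Sigma_{ii}=w_i,\qquad\sigma^2\Big(m-\sum_ip_i\Big)+\sum_i\gamma_i(w_i-p_i\tau_i^2)=nr^2. \label{eq:sys}
\end{equation}
The \emph{defect} of a solution is
\begin{equation}
\Delta=\frac1n\E\Big(\|R-\diag d\|_4^4+\|\Sigma-\diag w\|_4^4\Big). \label{eq:defect}
\end{equation}
For deterministic $A$ this is simply $\frac1n\sum_{i\ne j}(R_{ij}^4+\Sigma_{ij}^4)$. We write $\Rt=R-\diag d$.

\begin{lemma}\label{lem:exist}
Under (A1)--(A3), the system (\ref{eq:sys}) has a solution for every $n$. For every solution, the numbers $\lambda,\rho_i,\tau_i,\gamma_i,d_i,p_i,1-p_i,q_i$ all lie in $[c,C]$.
\end{lemma}

\begin{proof}
\emph{1) The matrix half.} Take any vectors $\rho>0$ and $\xi\ge0$. Define $R,d,p,\gamma$ by (\ref{eq:def1}), put $\nu_i=\E(RMR)_{ii}$, and define $\tau_i$ by
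\begin{equation}
p_i^2\tau_i^2=\sigma^2\nu_i+\sum_j\xi_j\E\Rt_{ij}^2. \label{eq:tau}
\end{equation}
For $\xi_i=q_i/d_i^2$ this is the equation $\E\Sigma_{ii}=w_i$. By the Schur complement formula, $R_{ii}=1/(\rho_i+\hat\gamma_i)$ with $\hat\gamma_i=a_i^T(I+\sum_{j\ne i}a_ja_j^T/\rho_j)^{-1}a_i$. Hence $\gamma_i=\E[\hat\gamma_iR_{ii}]/\E R_{ii}$, and
\begin{equation}
L^{-2}\big(1+L^2/\min_j\rho_j\big)^{-2}\le\gamma_i\le L^2. \label{eq:gam}
\end{equation}
The identity $R\diag\rho=I-RM$ gives
\begin{equation}
p_i=\E(RM)_{ii}\le L\sqrt{\nu_i},\qquad\sum_j\rho_j\E\Rt_{ij}^2=d_ip_i-\nu_i,\qquad\sum_j\rho_j^2\E\Rt_{ij}^2=\E(RM^2R)_{ii}-p_i^2. \label{eq:ward}
\end{equation}
The last expression is at most $L^2\nu_i$. It follows that $\tau_i\ge\sigma/L$, that $\nu_i\le d_ip_i$, and that for $a,b\ge0$
\begin{equation}
\xi_j\le a\rho_j+b\rho_j^2\ \text{ for all }j\quad\Longrightarrow\quad\gamma_i\tau_i^2\le a+bL^2+\sigma^2\ \text{ for all }i. \label{eq:half1}
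\end{equation}

\emph{2) The scalar half.} We drop the index $i$. Given $\lambda,\gamma$ and $\tau\ge\sigma/L$, put
\[
p'=\Prob(X\ne0),\quad\varphi=X-\xt-p'\tau Z,\quad\rho'=\gamma(1-p')/p',\quad\xi'=\gamma^2\E\varphi^2/p'^2 .
\]
Gaussian integration by parts gives $\E Z\varphi=0$ and $\E\varphi^2=w-p'^2\tau^2$. Let $\pi(x)=\Prob(|x+\tau Z|\le\theta)$ and $\kappa=e^{-L^4/(2\sigma^2)}$. For $|x|\le L$ we have $\kappa\pi(0)\le\pi(x)\le\pi(0)$, and $\E\pi(\xt)=1-p'$.

The function $\E\eta(x+\tau Z;\theta)-x$ vanishes at $0$ and has derivative $-\pi(x)$. Thus $|\E[\varphi\mid\xt]|\le L(1-p')/\kappa$. In a Hermite expansion in $Z$, the terms of degree at least two contribute at most half the variance of the derivative. With $\pi=\pi(\xt)$ this gives
\[
\tau^{-2}\E\Var(\varphi\mid\xt)\le\Var\pi+\tfrac12\E\pi(1-\pi)=p'(1-p')-\tfrac12\E\pi(1-\pi)\le(1-\kappa/2)p'(1-p').
\]
With $b=L^2/\kappa^2$ we obtain
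\begin{equation}
\xi'\le(1-\kappa/2)\gamma\tau^2\rho'+b\rho'^2. \label{eq:half2}
\end{equation}
The first $2n$ equations of (\ref{eq:sys}) say exactly that $\rho'=\rho$ and $\xi'=\xi$. If they hold, then (\ref{eq:half1}) and (\ref{eq:half2}) imply, for any $\lambda$,
\[
\max_i\gamma_i\tau_i^2\le T:=2(bL^2+\sigma^2)/\kappa .
\]

\emph{3) The last equation.} Call its left side $n\mathcal R$, and assume the first $2n$ equations. Build the $\varphi_i$ from independent copies of $Z$, and set
\begin{equation}
h^\circ=R\big(A^Tv+(\varphi_i/d_i)_i\big),\qquad x^\circ=\xt+h^\circ,\qquad e^\circ=y-Ax^\circ,\qquad u^\circ=A^Te^\circ. \label{eq:surr}
\end{equation}
Then $u_i^\circ=\rho_ih_i^\circ-\varphi_i/d_i$. The triples $(\xt_i,\varphi_i,x_i^\circ)$ and $(\xt_i,\varphi_i,X_i)$ have the same second moments. Under this correspondence $u_i^\circ$ becomes $\gamma_i(\xt_i+\tau_iZ-X_i)\in\lambda\partial|X_i|$. Therefore
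\[
\E(u_i^\circ)^2\le\lambda^2,\qquad\E u_i^\circ x_i^\circ\ge0,\qquad\E\|e^\circ\|^2=\E v^Te^\circ-\E(u^\circ)^Th^\circ=n\mathcal R .
\]
Let $x^\star=\xt+(M+I/L)^{-1}A^Tv$. Its residual is $(I+LAA^T)^{-1}v$, and $\E\|x^\star\|^2\le Cn$. By convexity, $\|e^\circ\|^2\le\|y-Ax^\star\|^2+2(u^\circ)^T(x^\star-x^\circ)$. So (A3) gives $\mathcal R\le r^2-1/L+C\lambda$.

On the other hand, $\E X_i^2\le\E(\xt_i+\tau_iZ)^4/\theta_i^2\le C/\lambda^2$, so $\sqrt{\mathcal R}\ge(\E\|y\|^2/n)^{1/2}-C/\lambda$. Hence there are constants $0<\lambda_0<\lambda_1$ such that $\mathcal R<r^2$ if $\lambda\le\lambda_0$, and $\mathcal R>r^2$ if $\lambda\ge\lambda_1$.

\emph{4) A fixed point.} Suppose $\lambda\in[\lambda_0,\lambda_1]$, $\gamma\le L^2$, $\tau\ge\sigma/L$ and $\gamma\tau^2\le T$. Then $\theta/\tau\ge\lambda_0/(L\sqrt T)$, so $1-p'\ge c$. Chebyshev's inequality gives $p'\le\gamma(L^4+T)/\lambda_0^2$. Thus $\rho'\ge\rho_-$ for a constant $\rho_->0$. If all $\rho_j\ge\rho_-$, then (\ref{eq:gam}) gives $\gamma\ge c$, hence $p'\ge c$ and $\rho'\le\rho_+$ for a constant $\rho_+$.

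Consider the set of $(\rho,\xi,\lambda)$ with
\[
\rho_-\le\rho_i\le\rho_+,\qquad0\le\xi_i\le(1-\kappa/2)T\rho_i+b\rho_i^2,\qquad\lambda_0\le\lambda\le\lambda_1 .
\]
It is homeomorphic to a cube. Let $\lambda'$ be the point of $[\lambda_0,\lambda_1]$ nearest to $\lambda+r^2-\mathcal R$. By the preceding estimates, the continuous map $(\rho,\xi,\lambda)\mapsto(\rho',\xi',\lambda')$ preserves this set. Brouwer's theorem gives a fixed point, and by step 3 it has $\mathcal R=r^2$.

The same estimates bound every solution. Finally, $q_i\ge c$ because the $L^2$ distance from $\eta(x+\tau Z;\theta)$ to the affine functions of $Z$ is positive and continuous on the compact range of $(x,\tau,\theta)$.
\end{proof}

\subsection{Size of the entries of the solution}

Without restricted isometry, a few huge entries of $\xh$ might carry much of the error. The next lemma excludes this. Let
\begin{equation}
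V_\lambda(y)=\min_x\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1. \label{eq:lasso}
\end{equation}

\begin{lemma}\label{lem:tail}
Let $A$ be deterministic with $\|A\|\le L$, assume (A2), and fix $\lambda_*>0$. With probability $1-o(1)$, the following holds for all $\lambda\in[\lambda_*,n]$, all minimizers $x$ in (\ref{eq:lasso}) and all $k$: the $k$th largest $|x_i|$ is at most $C\log(en/k)$. In particular $\sum_ix_i^4\le Cn$. Here $C$ also depends on $\lambda_*$.
\end{lemma}

\begin{proof}
Condition on the magnitudes $|\xt_i|$. We first show that $y$ has the law of a $C$-Lipschitz image of a standard Gaussian vector. In law,
\[
y=A\big(\xt+\tfrac\sigma Lg'\big)+\sigma(I-AA^T/L^2)^{1/2}g''
\]
with independent standard Gaussian $g',g''$. It suffices to bound the derivative of the increasing map $\psi$ that sends $N(0,1)$ to $\frac12N(b,1)+\frac12N(-b,1)$, where $0\le b\le L^2/\sigma$. This map is odd. For $z\ge0$ and $x=\psi(z)$, comparison of tails gives $z\ge(x-b)_+$. So $\psi'(z)\le2e^{((x-b)^2-z^2)/2}\le2e^{b^2/2}$.

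The function $V=V_\lambda$ is even. It is a Moreau envelope, so it is convex with a $1$-Lipschitz gradient. Fix any $y_0\in\R^m$, and put $Y(y)=V(y)-V(y-y_0)$ and $N=\|\nabla Y\|$. The co-coercivity inequality for smooth convex functions reads
\[
Y\le y_0^T\nabla V(y)-\tfrac12N^2 .
\]
Since $y$ is symmetric, $\E Y\le-\frac12\E N^2$. Now (\ref{eq:poin}) and $N^2\le2\E N^2+2(N-\E N)^2$ give, for $a>0$,
\[
\E e^{aY}\le e^{(Ca^2-a/2)\E N^2}\,\E e^{Ca^2(N-\E N)^2}.
\]
The function $N$ is $2$-Lipschitz in $y$. Hence $\E e^{aY}\le2$ for a small constant $a$ that depends on neither $y_0$ nor $\lambda$.

Let $t_k=C_1\log(en/k)$. Apply this bound to $y_0=Au$ for each of the at most $(2en/k)^k$ vectors $u\in\{0,\pm t_k\}^n$ with $k$ nonzero entries. Do so for each $\lambda'$ in a geometric grid of $[\lambda_*,n]$ with ratio $1+n^{-2}$. The grid has $O(n^3)$ points and $k\log(en/k)\ge\log n$. For large $C_1$, a union bound shows that with probability $1-o(1)$
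\[
V_{\lambda'}(y)-V_{\lambda'}(y-Au)<\lambda_*kt_k-1\qquad\text{for all }k,u,\lambda' .
\]
If $\lambda'\le\lambda\le(1+n^{-2})\lambda'$, then $V_{\lambda'}\le V_\lambda\le(1+n^{-2})V_{\lambda'}$. Also $V_{\lambda'}(y)\le\|y\|^2\le n^2$ with probability $1-o(1)$. Therefore $V_\lambda(y)-V_\lambda(y-Au)<\lambda kt_k$ for all $\lambda\in[\lambda_*,n]$.

Suppose a minimizer $x$ had $k$ entries of size at least $t_k$. Let $u$ equal $t_k\,\mathrm{sign}(x_i)$ on these entries. The competitor $x-u$ gives $V_\lambda(y-Au)\le V_\lambda(y)-\lambda kt_k$, a contradiction.
\end{proof}

\subsection{Construction of an approximate solution}\label{sec:approx}

We now work with sequences as $n\to\infty$. Call a random $n\times n$ matrix $W$ \emph{bounded} if $\|W\|$ is almost surely at most a constant. Call it \emph{diffuse} if in addition $\E\|W\|_4^4=o(n)$. For bounded $W$ this is equivalent to $\E\sum_i\max_j|W_{ij}|=o(n)$. Sums of diffuse matrices are diffuse, and so are their products with bounded diagonal matrices. For deterministic matrices, $W\approx W'$ means $\|W-W'\|_F^2=o(n)$. Among bounded matrices this relation preserves diffuseness.

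Let $G$ be a standard Gaussian vector. A \emph{Lipschitz diagonal} is a bounded matrix $D=\diag\delta(G)$, where $\delta$ is smooth with Euclidean Lipschitz constant $O(1)$. It is \emph{centered} if $\E D\approx0$.

\begin{lemma}\label{lem:words}
Fix $k$ and let $W=Q_0D_1Q_1\cdots D_kQ_k$. Here the $Q_s$ are deterministic and bounded, and the $D_s$ are Lipschitz diagonals, possibly dependent.
\begin{itemize}
\item[(a)] If the prefixes $W_s=Q_0D_1\cdots Q_s$, $s<k$, are diffuse, then $W-\E W$ is diffuse.
\item[(b)] If all $Q_s$ are diffuse and all $D_s$ are centered, then $W$ is diffuse.
\end{itemize}
\end{lemma}

\begin{proof}
Write $W=W_sD_{s+1}W_s'$ and $\mu_i(W)=\max_{s<k}\max_j|(W_s)_{ij}|$, with $\mu_i=0$ if $k=0$. For a deterministic unit vector $u$, the product rule gives
\begin{equation}
\|\nabla(Wu)_i\|^2\le C\sum_{s<k}\sum_l(W_s)_{il}^2(W_s'u)_l^2\le C\mu_i(W)^2. \label{eq:grad}
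\end{equation}
Taking coordinate vectors for $u$, we get $\max_j\|\nabla W_{ij}\|^2\le C\mu_i(W)^2$ and $\sum_j\|\nabla W_{ij}\|^2\le C$. By (\ref{eq:poin}), $\sum_j\E(W_{ij}-\E W_{ij})^4\le C\E\mu_i(W)^2$. This proves (a).

For (b) we use induction on $k$. By (a), it is enough to show $\E W\approx0$. Write $W=Q_0D_1U$ and $D_1=\diag\delta$. By (\ref{eq:poin}) and (\ref{eq:grad}),
\[
|\E\,\delta_i(Uu)_i|\le C|\E\delta_i|+C(\E\mu_i(U)^2)^{1/2}
\]
for every unit vector $u$. This bounds the norm of row $i$ of $\E D_1U$. The prefixes of $U$ are diffuse by induction, so $\E D_1U\approx0$.
\end{proof}

Through Lemma \ref{lem:shift}, consider a sequence of problems satisfying (A1)--(A3), with solutions of (\ref{eq:sys}) such that $\Delta\to0$. We condition on $A$, keeping the numbers $\lambda,\rho_i,\tau_i,d_i,p_i,\gamma_i,w_i,q_i$ unchanged. By Markov's inequality, it suffices to treat deterministic sequences $A$ for which $\Rt$ and $\Sigma-\diag w$ are diffuse. Put
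\[
P=\diag(p_i\tau_i),\quad K=P^{-1}\Rt\diag(d)^{-1},\quad\zeta=P^{-1}RA^Tv,\quad S=K\diag(q)K^T+\Cov\zeta .
\]
Then $K$ is diffuse. So is $S-I$, because
\[
P(S-I)P=\Sigma-\diag w-\Rt\diag(q_i/d_i)-\diag(q_i/d_i)\Rt .
\]
Write $\xt_i=\psi_i(g_i)$, where $g$ is standard Gaussian and $\psi_i$ is odd, nondecreasing and bounded by $L$. Define
\[
f_i(z,g)=\eta(\psi_i(g)+\tau_iz;\theta_i)-\psi_i(g)-p_i\tau_iz,\qquad\ell_i(s)=\exp\Big(-\frac{s\,a_i^Tv}{\sigma^2}-\frac{s^2\|a_i\|^2}{2\sigma^2}\Big).
\]
Let $\mathcal F$ be the class of $F:\R^2\to\R$ with $|F(0)|\le1$ and $|F(u)-F(u')|\le(1+\|u\|+\|u'\|)\|u-u'\|$.

\begin{lemma}\label{lem:se}
On an enlarged probability space there are random vectors $z\in\R^n$ such that, with $f=(f_i(z_i,g_i))_i$,
\begin{equation}
\E\|z-Kf-\zeta\|^2=o(n). \label{eq:fix}
\end{equation}
Moreover, for every fixed $s\in\R$ and all $F_i\in\mathcal F$, which may depend on $n$,
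\begin{equation}
\avg F_i(\xt_i,\tau_iz_i)\ell_i(s)-\avg\E F_i(\xt_i,\tau_iZ-s)\to0\quad\text{in }L^1. \label{eq:law}
\end{equation}
\end{lemma}

\begin{proof}
\emph{1) The iteration.} Each $f_i$ is odd, and is the sum of a linear and a bounded function. Under the standard Gaussian measure on $\R^2$,
\[
\E zf_i=0,\qquad\E f_i^2=q_i,\qquad\E(\partial_zf_i)^2=\tau_i^2p_i(1-p_i).
\]
Apply the Ornstein--Uhlenbeck semigroup for time $\epsilon$ to $f_i$, and rescale the result to have second moment $q_i$. Call it $f_i^\epsilon$. It is odd and smooth, $\E zf_i^\epsilon=0$, and its first and second derivatives are at most $C_\epsilon$. By Lemma \ref{lem:exist} and Helly's theorem, all the $f_i$ lie in a compact subset of $L^2$ that excludes $0$. So $f_i^\epsilon\to f_i$ in $L^2$ and the rescaling factor tends to $1$ as $\epsilon\to0$, uniformly in $i$ and $n$.

Take an independent $z^0\sim N(0,I)$ and set
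\[
\varphi^t=(f_i^\epsilon(z_i^t,g_i))_i,\qquad z^{t+1}=K\varphi^t+\zeta .
\]
For fixed $\epsilon$ and $t$, these are odd $O(1)$-Lipschitz functions of $G=(g,v/\sigma,z^0)$. Thus they are centered, their coordinates are uniformly subgaussian, and their covariance matrices are bounded.

\emph{2) Normal approximation.} Call such a vector $u$ \emph{nearly linear} if
\[
\sum_i\Big((\E\|\nabla^2u_i\|^4)^{1/4}+\max_j|\Cov(u_i,g_j)|\Big)=o(n).
\]
Given finitely many nearly linear vectors, we can discard $o(n)$ indices so that these summands are uniformly $o(1)$ at the remaining \emph{good} indices. Choose a bounded number of their good coordinates, of coordinates of $g$, and of linear forms in $v$ of bounded norm. Apply (\ref{eq:cha}) to linear combinations, along subsequences where the covariances converge. It shows that the chosen variables are asymptotically jointly Gaussian, uniformly in the choice. The coordinates of $g$ are asymptotically independent of the others.

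We prove by induction that $z^t$ is nearly linear and that $\Cov z^t-I$ is diffuse. This is clear for $t=0$. Assume it up to time $t$, and also require $\Var z_i^s\to1$ at good indices for $s\le t$. Since $\E\partial_zf_i^\epsilon=0$ under the Gaussian measure, $D_s=\diag(\partial_zf_i^\epsilon(z_i^s,g_i))$ is a centered Lipschitz diagonal.

Let $Q$ be any deterministic diffuse matrix. Put $W_t=Q$ and $W_{s-1}=W_sD_sK$. These matrices are diffuse by Lemma \ref{lem:words}. If $J_{sj}$ is the Jacobian of $(z_j^s,g_j)$ in $G$, the chain rule gives
\[
\frac{\partial(Q\varphi^t)}{\partial g}=\sum_{s\le t}W_s\diag\big(\partial_gf_j^\epsilon(z_j^s,g_j)\big),\qquad
\nabla^2(Q\varphi^t)_i=\sum_{s\le t}\sum_j(W_s)_{ij}J_{sj}^T\nabla^2f_j^\epsilon(z_j^s,g_j)J_{sj}.
\]
Since $\|\sum_jJ_{sj}^TJ_{sj}\|=O(1)$, the last matrix has norm $O(\sum_s\max_j|(W_s)_{ij}|)$. Also $\Cov(u,g)=\E\,\partial u/\partial g$. We conclude that
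\begin{equation}
Q\varphi^t\text{ is nearly linear for every deterministic diffuse }Q. \label{eq:anyQ}
\end{equation}
In particular $z^{t+1}$ is nearly linear.

\emph{3) Covariances.} Expand $f_i^\epsilon(z,g)=\sum_kb_{ik}(g)H_k(z)$ in orthonormal Hermite polynomials. The matrices $B^k=(\E\,b_{ik}(g_i)b_{jk}(g_j))_{ij}$ are positive semidefinite, and $\sum_k(1+k)|B^k_{ij}|\le C$. Since $\E b_{i0}=\E b_{i1}=0$, both $B^0$ and $B^1$ are diagonal. Define
\[
\Psi(Y)_{ij}=\sum_kB_{ij}^k\,Y_{ij}^k ,
\]
where the entries of $Y$ are first clipped to $[-1,1]$. This map is entrywise Lipschitz, and $|\Psi(Y)_{ij}|\le CY_{ij}^2$ for $i\ne j$. For bounded $Y$, the rows and columns of $\Psi(Y)$ therefore have bounded $\ell_1$ norms. We claim that for $s,s'\le t$
\begin{equation}
\Cov(\varphi^s,\varphi^{s'})\approx\Psi(\Cov(z^s,z^{s'})),\qquad\Cov(\varphi^s,v)\approx0. \label{eq:cov}
\end{equation}
Let $Q$ be the difference of the two sides of the first relation. It is bounded, and its entries with two good indices are $o(1)$. Hence it is diffuse. Now
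\[
\|Q\|_F^2=\sum_i\E\,\varphi_i^s(Q\varphi^{s'})_i-\sum_{ij}Q_{ij}\Psi(\Cov(z^s,z^{s'}))_{ij}.
\]
The second sum is $O(\sum_i\max_j|Q_{ij}|)=o(n)$. By (\ref{eq:anyQ}), for all but $o(n)$ indices the pair $(z_i^s,(Q\varphi^{s'})_i)$ is asymptotically Gaussian and independent of $g_i$. Since $\E zf_i^\epsilon=0$, the first sum is $o(n)$ too. For the same reason $\E\,\varphi_i^s\,u^Tv=o(1)$ at good $i$, uniformly over unit vectors $u$. This proves (\ref{eq:cov}).

As $\Cov z^t-I$ is diffuse, (\ref{eq:cov}) gives $\Cov\varphi^t\approx\diag q$. Thus $\Cov z^{t+1}\approx S$, and the induction is complete.

\emph{4) Convergence.} Let $N^t=\Cov(z^t,z^{t+1})$ and $\Gamma^t=\Cov(z^{t+1}-z^t)$. We have $N^0=0$ and $N^{t+1}\approx K\Psi(N^t)K^T+\Cov\zeta$. By induction, $N^t\approx(N^t)^T$. The off-diagonal part of $N^t$ need not be diffuse, so we use the semidefinite order.

For $t\ge1$ let $\Lambda$ be diagonal with entries $\max(1,\Var z_i^t,\Var z_i^{t+1})^{-1/2}$, and put
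\[
Y=\tfrac12\Lambda(\Cov z^t+\Cov z^{t+1})\Lambda,\qquad N=\tfrac12\Lambda(N^t+(N^t)^T)\Lambda .
\]
These matrices have entries in $[-1,1]$. They satisfy $Y\approx S$, $N\approx N^t$, $Y\pm N\succeq0$ and $2(Y-N)=\Lambda\Gamma^t\Lambda$. Write $\circ$ for the entrywise product. Expanding in $Y+N$ and $Y-N$, the Schur product theorem gives $N^{\circ l}\preceq Y^{\circ l}$. Factoring the difference of powers then gives $Y^{\circ k}-N^{\circ k}\preceq k(Y-N)\circ Y^{\circ(k-1)}$. Consequently
\[
\Cov(\varphi^{t+1}-\varphi^t)\approx2\Psi(Y)-2\Psi(N)\preceq(\Lambda\Gamma^t\Lambda)\circ\sum_{k\ge1}kB^k\circ Y^{\circ(k-1)} .
\]
The off-diagonal entries on the right are $O(|\Gamma_{ij}^tY_{ij}|)$, so that part is $\approx0$. The $j$th diagonal entry is at most $\Gamma_{jj}^t\E(\partial_zf_j^\epsilon)^2$.

Let $\mathcal E_t=\sum_i\rho_ip_i^2\tau_i^2\Gamma_{ii}^t$. Since $\Gamma^{t+1}=K\Cov(\varphi^{t+1}-\varphi^t)K^T$,
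\[
\mathcal E_{t+1}\le\sum_j\Big(\sum_i\rho_i\Rt_{ij}^2\Big)d_j^{-2}\,\E(\partial_zf_j^\epsilon)^2\,\Gamma_{jj}^t+o(n).
\]
The computation behind (\ref{eq:ward}), done without expectations, gives
\[
\sum_i\rho_i\Rt_{ij}^2\le d_jp_j(1-\gamma_j/L^2)+C|\Rt_{jj}| .
\]
Also $\E(\partial_zf_j^\epsilon)^2\le(1+o_\epsilon(1))\tau_j^2p_j\rho_jd_j$ and $\gamma_j\ge c$. For small $\epsilon$ we obtain $\mathcal E_{t+1}\le(1-c)\mathcal E_t+o(n)$. Hence
\begin{equation}
\limsup_n\tfrac1n\E\|z^t-K\varphi^t-\zeta\|^2\le C(1-c)^t. \label{eq:geo}
\end{equation}

\emph{5) Conclusion.} Let $t\ge1$. By (\ref{eq:cov}), for all but $o(n)$ indices,
\[
\Cov(\tau_iz_i^t,a_i^Tv)=\sigma^2(RM)_{ii}/p_i+o(1)=\sigma^2+o(1).
\]
In the Gaussian limit, weighting by $\ell_i(s)$ therefore shifts $\tau_iz_i^t$ by $-s$. The $\psi_i$ can be approximated uniformly, in every Gaussian $L^p$ with $p<\infty$, by bounded Lipschitz functions. After this replacement, the left side of (\ref{eq:law}) with $z=z^t$ has mean $o(1)$ by step 2 and variance $O(1/n)$ by Poincar\'e's inequality. So (\ref{eq:law}) holds for $z^t$, uniformly over the $F_i$ and bounded $s$. In the same way, $\limsup_n\avg\E(f_i-f_i^\epsilon)^2(z_i^t,g_i)=o_\epsilon(1)$, uniformly in $t$. Together with (\ref{eq:geo}), this proves the lemma if we let $\epsilon\to0$ and $t\to\infty$ slowly enough with $n$.
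\end{proof}

\subsection{From the approximate solution to the SOCP}

With $z$ from Lemma \ref{lem:se}, put
\[
x_i=\eta(\xt_i+\tau_iz_i;\theta_i),\qquad u_i=\gamma_i(\xt_i+\tau_iz_i-x_i),\qquad h=x-\xt,\qquad e=y-Ax .
\]
Then $u\in\lambda\partial\|x\|_1$ and $f=h-Pz$. Direct substitution gives
\begin{equation}
u-A^Te=R^{-1}P(z-Kf-\zeta),\qquad\text{so}\qquad\|u-A^Te\|=o_P(\sqrt n). \label{eq:kkt}
\end{equation}
Next, $a_i^Tv=\sigma^2(1-\ell_i(s))/s+O(s)$ in $L^2$. Applying (\ref{eq:law}) and letting $s\to0$ gives $h^TA^Tv=\sigma^2\sum_ip_i+o_P(n)$. Also by (\ref{eq:law}), $u^Th=\sum_i\gamma_i(p_i\tau_i^2-w_i)+o_P(n)$. Since $\|e\|^2=\|v\|^2-h^TA^Tv-h^TA^Te$, the last equation of (\ref{eq:sys}) yields
\begin{equation}
\|e\|^2=nr^2+o_P(n). \label{eq:res}
\end{equation}

If (\ref{eq:socp}) is feasible, all its solutions have the same residual $\hat e$. Indeed, either $0$ is the only solution, or the residuals form a convex subset of a sphere. Set $\hat u(y)=A^T\hat e$ in the feasible case and $\hat u(y)=0$ otherwise.

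\begin{lemma}\label{lem:dual}
With probability $1-o(1)$, the program (\ref{eq:socp}) is feasible, $\|\hat e\|=r\sqrt n$, and there is $\hat\lambda>0$ such that every solution satisfies $\hat u\in\hat\lambda\partial\|\xh\|_1$ and $\sum_i\xh_i^4\le Cn$. Moreover,
\[
\|\hat u-u\|=o_P(\sqrt n),\qquad\hat\lambda\ge\lambda-o_P(1),\qquad\|\xh\|_1\ge\sum_i\E|X_i|-o_P(n).
\]
\end{lemma}

\begin{proof}
All statements below hold with probability $1-o(1)$. By (\ref{eq:law}), $\|x\|_1=\sum_i\E|X_i|+o_P(n)\ge cn$. Therefore
\[
\|y\|^2\ge\|e\|^2+2e^TAx=nr^2+2\lambda\|x\|_1+o_P(n)>nr^2 ,
\]
and $0$ is infeasible. The point $x^\star$ from the proof of Lemma \ref{lem:exist} has $\|x^\star\|_1\le Cn$ and $\|y-Ax^\star\|^2\le n(r^2-1/(2L))$. By Slater's condition, the constraint is active and all solutions minimize (\ref{eq:lasso}) for some $\hat\lambda>0$. Comparison with $x^\star$ gives $\hat\lambda\ge c$, and $\hat\lambda=\|\hat u\|_\infty\le Lr\sqrt n$. Lemma \ref{lem:tail} now gives the fourth moment bound.

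By monotonicity of the subdifferential, $(x-\xh)^T(u/\lambda-\hat u/\hat\lambda)\ge0$. Using $\|x-\xh\|\le C\sqrt n$, (\ref{eq:kkt}) and (\ref{eq:res}), we get
\[
-o_P(n)\le(\hat e-e)^T\big(e/\lambda-\hat e/\hat\lambda\big)=-\tfrac12\big(1/\lambda+1/\hat\lambda\big)\|\hat e-e\|^2+o_P(n).
\]
So $\hat e-e=A(x-\xh)$ and $\hat u-u$ both have norm $o_P(\sqrt n)$. The last two claims follow from
\[
\hat\lambda\|x\|_1\ge\hat u^Tx=\lambda\|x\|_1+o_P(n),\qquad\lambda\|\xh\|_1\ge u^T\xh=e^TAx+o_P(n)=\lambda\|x\|_1+o_P(n).\qedhere
\]
\end{proof}

Since $A$ has a kernel, closeness of the residuals does not by itself control $\xh$. We use the fact that an entry of $\xh$ larger than $s$ can absorb a shift of the data by $-sa_i$ with no change in the residual.

\begin{lemma}\label{lem:shift}
Fix $s>0$ and uniformly Lipschitz functions $\omega_i:\R\to[0,1]$. For either sign, uniformly over the solutions of (\ref{eq:socp}),
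\[
\avg\omega_i(\xt_i)\mathbf 1\{\pm\xh_i>s\}\le\avg\E\,\omega_i(\xt_i)\mathbf 1\{\pm X_i>s\}+o_P(1).
\]
\end{lemma}

\begin{proof}
We treat the plus sign; the other is symmetric. Call the average on the right $\bar N$, and fix $\delta>0$. Consider the event of Lemma \ref{lem:dual} intersected with $\{\hat\lambda\ge\lambda-\delta\}$. Let $N$ be the supremum of the left side on this event, and $0$ off it. Choose a Lipschitz $\chi$ with $\mathbf 1_{[\lambda-\delta,\infty)}\le\chi\le\mathbf 1_{[\lambda-2\delta,\infty)}$.

Suppose that on this event a solution has $\xh_i>s$ for all $i$ in a set $J$. Then $\xh-s\mathbf 1_J$ satisfies the optimality conditions of (\ref{eq:socp}) for the data $y-sA\mathbf 1_J$, with the same residual and multiplier. Hence $\hat u_i(y-sA\mathbf 1_J)=\hat\lambda$ for $i\in J$. Fix $k$ and sum over ordered $k$-tuples $J$ of distinct indices:
\begin{align*}
\E N^k&\le n^{-k}\sum_J\E\prod_{i\in J}\omega_i(\xt_i)\chi\big(\hat u_i(y-sA\mathbf 1_J)\big)+o(1)\\
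&=n^{-k}\sum_J\exp\Big(-\frac{s^2}{\sigma^2}\sum_{i,j\in J,\ i<j}M_{ij}\Big)\E\prod_{i\in J}\omega_i(\xt_i)\chi(\hat u_i(y))\ell_i(s)+o(1).
\end{align*}
The second line is the change of variables $v\mapsto v+sA\mathbf 1_J$. The exponential factor is bounded. Since $\|M\|_F^2\le Cn$, it is $1+o(1)$ for all but $o(n^k)$ tuples. So $\E N^k\le\E\tilde N^k+o(1)$, where
\[
\tilde N=\avg\omega_i(\xt_i)\chi(\hat u_i)\ell_i(s).
\]
All moments of $\tilde N$ are bounded. By Lemma \ref{lem:dual}, replacing $\hat u$ with $u$ changes $\tilde N$ by $o_P(1)$. Then (\ref{eq:law}) gives
\[
\tilde N\le\avg\E\,\omega_i(\xt_i)\mathbf 1\{\xt_i+\tau_iZ-s\ge\theta_i-2\delta/\gamma_i\}+o_P(1)\le\bar N+C\delta+o_P(1).
\]
Thus $\E N^k\le(\bar N+C\delta)^k+o(1)$ for every $k$. Markov's inequality with large $k$ gives $\Prob(N>\bar N+2C\delta)\to0$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

We can now state the main result.

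\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then (\ref{eq:sys}) has a solution. For every $\delta>0$ there is $\delta'>0$, depending only on $\delta,\sigma,L$, with the following property. Take any solution whose defect (\ref{eq:defect}) satisfies $\Delta+1/n\le\delta'$, and any $F_1,\dots,F_n\in\mathcal F$. With probability at least $1-\delta$, the program (\ref{eq:socp}) is feasible and each of its solutions satisfies
\begin{equation}
\Big|\avg F_i(\xt_i,\xh_i)-\avg\E F_i\big(\xt_i,\eta(\xt_i+\tau_iZ;\theta_i)\big)\Big|\le\delta. \label{eq:main}
\end{equation}
In particular, if $n\to\infty$ and $\Delta\to0$, then for any deterministic index sets $J$,
\begin{equation}
\sum_{i\in J}(\xh_i-\xt_i)^2=\sum_{i\in J}w_i+o_P(n),\qquad\|\xh\|_1=\sum_i\E|X_i|+o_P(n). \label{eq:err}
\end{equation}
\end{theorem}

\begin{proof}
Existence is Lemma \ref{lem:exist}. If no $\delta'$ worked, there would be a sequence of counterexamples with $n\to\infty$ and $\Delta\to0$. So it suffices to show that the left side of (\ref{eq:main}) is $o_P(1)$ in the setting of Section \ref{sec:approx}.

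By the fourth moment bound in Lemma \ref{lem:dual}, clipping the second argument of $F_i$ at a large constant changes both averages arbitrarily little. We may thus assume that the $F_i$ are $B$-Lipschitz on $[-L,L]\times\R$ for some constant $B$. By the law of large numbers we may subtract $F_i(a,0)$ and assume that it vanishes.

The functions $F_i^\pm(a,b)=B|b|\pm F_i(a,b)$ are nondecreasing in $|b|$ on each half-line. For small $\epsilon$, each is within $O(\epsilon(1+b^2))$ of a sum
\[
\sum_{1\le l\le\epsilon^{-2}}\Big(\omega_{il}(a)\mathbf 1\{b>l\epsilon\}+\omega_{il}'(a)\mathbf 1\{b<-l\epsilon\}\Big).
\]
The weights are increments of $F_i^\pm$, so they are nonnegative, bounded and uniformly Lipschitz. Applying Lemma \ref{lem:shift} and letting $\epsilon\to0$ gives
\[
\avg F_i^\pm(\xt_i,\xh_i)\le\avg\E F_i^\pm(\xt_i,X_i)+o_P(1).
\]
Subtracting $B/n$ times the lower bound on $\|\xh\|_1$ in Lemma \ref{lem:dual} gives both inequalities in (\ref{eq:main}).
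\end{proof}

\noindent\textbf{Remark:} Some condition beyond (A1)--(A3) is needed. If every column appears twice and $\xt=0$, two solutions of (\ref{eq:socp}) have squared errors that differ by a factor of two.

\section{SOCP's support dependent performance -- particular $A$}\label{sec:ex}

We now check that $\Delta\to0$ for three families. Assumptions (A1)--(A3) remain in force. By Lemma \ref{lem:exist}, all the diagonal matrices that enter $R$ and $\Sigma$ are bounded and $\rho_i\ge c$.

\subsection{Gaussian matrices with a variance profile}

Let the columns be independent, with $a_i\sim N(0,\Omega_i/n)$ and $\|\Omega_i\|\le L$. Diagonal $\Omega_i$ give independent entries with unequal variances, some of which may be zero. To make the bounds in (A1) and (A3) almost sure, we condition on an event of probability $1-o(1)$ that depends only on $AA^T$.

\begin{theorem}\label{thm:gauss}
For these matrices every solution of (\ref{eq:sys}) has $\Delta=O(1/n)$. Moreover, (\ref{eq:err}) holds for every deterministic $\xt\in[-L,L]^n$, with (\ref{eq:sys}) formed from the magnitudes of $\xt$.
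\end{theorem}

\begin{proof}
Changing the sign of a column preserves the law of $A$. Hence $\E R$ and $\E\Sigma$ are diagonal, and the laws of the quantities in (\ref{eq:err}) do not depend on the signs of $\xt$. For every $A$ we have $\|AR\|^2\le\|R\|\le C$, and $RMR=R-R\diag(\rho)R$. So each entry of $R$ and $\Sigma$ is a $C$-Lipschitz function of $A$. By (\ref{eq:poin}) its fourth central moment is $O(n^{-2})$, and the conditioning preserves this bound. Summing over the entries gives $\Delta=O(1/n)$.
\end{proof}

\noindent\textbf{Remark:} The model of \cite{Sto}, rescaled, is $\Omega_i=I$ with $m/n\to\alpha\in(0,1)$. The system then becomes scalar. Let bars denote averages over $i$. The quadratic form $\hat\gamma_i$ concentrates at $\frac1n\E\tr(I-ARA^T)+o(1)$, so $\gamma_i=\alpha-\bar p+o(1)$. In (\ref{eq:surr}) we have $h_i^\circ=R_{ii}(\varphi_i/d_i+a_i^Te^{(i)})$, where $e^{(i)}$ is $e^\circ$ computed without column $i$. This vector is independent of $a_i$ and within $O(1)$ of $e^\circ$ in $L^2$. Hence $p_i^2\tau_i^2=\E(h_i^\circ-\varphi_i)^2=d_i^2r^2+o(1)$. So $\tau_i$ and $\theta_i$ are asymptotically independent of $i$, and the last equation of (\ref{eq:sys}) gives, up to $o(1)$,
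\[
r=(\alpha-\bar p)\tau,\qquad\alpha\tau^2=\sigma^2+\bar w .
\]
These are the equations of \cite{BM}, calibrated by the radius.

\subsection{Sampled Hadamard matrices and a fixed support}\label{sec:had}

Let $n$ be a power of two and let $U$ be the orthogonal Walsh--Hadamard matrix. Its rows are the characters of $\mathbb Z_2^{\log_2n}$, divided by $\sqrt n$. Let $A$ consist of $m$ rows of $U$, chosen uniformly without replacement, with $m/n\to\alpha\in(0,1)$.

\begin{theorem}\label{thm:had}
For these matrices $\Delta\to0$, uniformly over the signal laws in (A2) and the solutions of (\ref{eq:sys}). Thus (\ref{eq:err}) holds for every fixed support and all fixed magnitudes in $[0,L]$, with random signs.
\end{theorem}

\begin{proof}
Select the rows as the positions of the $m$ largest entries of a standard Gaussian vector $G$. For a suitable smooth Lipschitz $\chi:\R\to[0,1]$, the matrix $M'=U^TDU$ with $D=\diag\chi(G_k)$ makes $\limsup_n\frac1n\E\|M-M'\|_F^2$ as small as we wish. By the Neumann series, $R$ and $\Sigma$ are uniformly approximated by polynomials in $M$ and bounded deterministic diagonal matrices. Since $\|W\|_4^4\le\|W\|^2\|W\|_F^2$, it suffices to consider
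\[
W_k=\Lambda_0M'\Lambda_1\cdots M'\Lambda_k=(\Lambda_0U^T)D(U\Lambda_1U^T)D\cdots D(U\Lambda_k),
\]
with bounded deterministic diagonal $\Lambda_s$. We must show that $\E W_k$ is diagonal and that $W_k-\E W_k$ is diffuse.

Translating the index of $G$ by a group element preserves its law. It conjugates $W_k$ by the diagonal matrix of a character. Characters separate points, so $\E W_k$ is diagonal.

The prefixes of $W_k$ are the matrices $W_sU^T$, $s<k$. Their means $(\E W_s)U^T$ have entries $O(n^{-1/2})$. By Lemma \ref{lem:words}(a) and induction on $s$, each $W_sU^T$ is diffuse. One more application of Lemma \ref{lem:words}(a) completes the proof.
\end{proof}

\noindent\textbf{Remark:} Here the singular values and the histogram of the signal do not determine the error. Let $\xt$ have entries $\pm1$ on a subgroup of fixed index $j$, so that the sparsity is $k=n/j$, and take $r=2\sigma$. On this subgroup the rows of $U$ coincide in groups of $j$. A fraction $(1-\alpha)^j+o_P(1)$ of these groups is never sampled. Removing the corresponding components of $\xt$ gives a vector $x'$ on the same support with $Ax'=A\xt$. With high probability $x'$ is feasible, so
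\[
\|\xh\|_1\le\sqrt k\,\|x'\|=k\big(\sqrt{1-(1-\alpha)^j}+o_P(1)\big).
\]
Hence $\|\xh-\xt\|/\sqrt n\ge c(\alpha,j)>0$, however small $\sigma$ is. A Haar distributed matrix with orthonormal rows has the same singular values. After rescaling it has the restricted isometry property at this sparsity if $j$ is large, so its error is $O(\sigma)$ by \cite{CRT}.

\subsection{Deterministic unions of bases}

Fix $k$ and positive weights $c_1,\dots,c_k$. Let $A=[c_1U_1,\dots,c_kU_k]$, where the $U_l$ are deterministic orthogonal $m\times m$ matrices. Let $\mu$ be the largest absolute entry of the matrices $U_l^TU_j$, $l\ne j$. Suppose that the law of $\xt_i$ depends only on the block containing $i$.

\begin{theorem}\label{thm:bases}
Solve the $2k+1$ equations (\ref{eq:sys}) for the $1\times k$ matrix $(c_1,\dots,c_k)$, with the same $\sigma$, $r$ and signal laws. Repeating each $\rho_l$ and $\tau_l$ exactly $m$ times gives a solution for $A$ with $\Delta\le C_k\mu^2$. Hence, if $\mu\to0$ at any rate,
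\[
\frac1n\|\xh-\xt\|^2=\frac1k\sum_{l=1}^kw_l+o_P(1).
\]
\end{theorem}

\begin{proof}
The small problem also satisfies (A1)--(A3), so it has a solution by Lemma \ref{lem:exist}. Let $R'$ and $\Sigma'$ be its $k\times k$ matrices. For the repeated parameters, block $(l,j)$ of $R$ is $R'_{lj}U_l^TU_j$, and likewise for $\Sigma$. The diagonal blocks are multiples of the identity, so (\ref{eq:sys}) holds. The remaining blocks satisfy $\|U_l^TU_j\|_4^4\le m\mu^2$. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:main} extends the error and objective formulas of \cite[Theorem 2]{Sto} from i.i.d.\ Gaussian matrices to every problem with small defect. It allows unequal magnitudes, holds on both sides of the phase transition, and shows how the error is shared among the coordinates. Its hypothesis can be checked on a single finite matrix. Theorem \ref{thm:had} shows that it covers standard sensing matrices for which no formula based on the spectrum and the signal's histogram is valid.

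The result has limits. We prove no rate for $\delta'$ in terms of $\delta$, whereas exponential concentration is available for Gaussian matrices. The noise must be Gaussian and the magnitudes bounded. The signs must be random unless the matrix is sign invariant, and this is used in Lemma \ref{lem:tail}. For that reason we do not treat the program with nonnegativity constraints from Section 3 of \cite{Sto}. Matrices with strongly correlated pairs of columns, such as some of the designs in \cite{CMW}, need not have small defect.

\end{document}
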